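# Nearly Optimal Data Preordering in Generalized PAV Algorithm for Monotonic Regression on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Pool-Adjacent-Violators algorithm (GPAV) approximates a monotonic regression in one pass over the observations, and its accuracy depends on the topological order of that pass. We determine, up to a logarithmic factor, the best accuracy of any order chosen without looking at the responses. The setting is a cubic lattice of $n$ points in a fixed dimension $p\ge2$, a bounded monotonic response function, and i.i.d. centered errors with a positive density and an exponential moment. Every such order has worst-case mean square error at least $cn^{-1/(2p)}$, and an explicit staircase order attains this rate up to a factor $\log^{5/2}n$. For normal errors, this is the square root of the minimax rate $n^{-1/p}$. GPAV attains the latter rate, up to logarithms, with a response-dependent order computed in $O(n\log n)$ operations. In the same setting, seven of the eight sorts studied by Burdakov, Grimvall and Sysoev are inconsistent for some linear response functions, while the eighth, MinVal, is consistent for normal errors. We also prove a quantitative form of their hypothesis that orders following the level sets of the response function are accurate.

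*Mathematics subject classification:* 62G08, 62G20, 90C20, 65C60.

*Key words:* Monotonic regression, Pool-adjacent-violators algorithm, Topological order, Lattice design, Rate of convergence.

## 1. Introduction

Let $G(N,E)$ be a directed acyclic graph whose $n$ nodes carry observed values $Y_i$ and weights $w_i>0$. The monotonic regression (MR) problem asks for the solution $u^*$ of

$$\begin{array}{ll}\min & \varphi(u)=\sum_{i\in N}w_i(u_i-Y_i)^2\\ \text{s.t.} & u_i\le u_j\quad\forall (i,j)\in E.\end{array}\tag{1.1}$$

We call the feasible vectors *monotonic*.

For a complete order, (1.1) is solved by the Pool-Adjacent-Violators algorithm [1]. Its generalization GPAV [4] visits the nodes of any acyclic graph once, in a topological order. It pools blocks that violate the constraints and never splits them. The output is monotonic but need not be optimal.

Burdakov, Grimvall and Sysoev [3] proved that some order yields $u^*$, but that order is built from $u^*$ itself. They compared eight computable sorts on simulated data and recommended seven, with a slight preference for (SumComp) and (MinVal). They also put forward the hypothesis that a sort is more accurate the more closely its initial segments follow the level sets of the response function. This leaves open how accurate GPAV can be made by preordering, and which orders achieve that accuracy.

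We study these questions for lattice designs. Fix $p\ge2$ and let $N=\{1,\dots,m\}^p$, $n=m^p$. The edges are $(x,x+e_j)$, where $e_j$ is the $j$-th unit vector. We write $\preceq$ for the component-wise order and $\mathbf 1=(1,\dots,1)$. The weights equal one, and

$$Y_x=f_x+\varepsilon_x,\qquad x\in N.\tag{1.2}$$

Here $f$ belongs to the class $\mathcal F$ of monotonic vectors with values in $[0,1]$. The errors are independent copies of a variable $\varepsilon$ with mean zero, variance one, an everywhere positive density, and $\mathbb Ee^{\theta|\varepsilon|}<\infty$ for some $\theta>0$. This covers the normal and double-exponential errors used in [3]. Positive constants $c,C$ depend only on $p$ and the error distribution, and $m$ is assumed to be large.

If $u$ is the GPAV solution for a sort $\pi$, its loss and worst-case risk are

$$\ell(u)=\frac1n\sum_{x\in N}(u_x-f_x)^2,\qquad R(\pi)=\sup_{f\in\mathcal F}\mathbb E\,\ell(u).$$

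The accuracy measure in [3] is the relative error $e(u)=(\varphi(u)-\varphi(u^*))/\varphi(u^*)$. Inequality (3.3) below shows that $e(u)$ and $\ell(u)$ are essentially equivalent.

The exact solution is well understood. For normal errors, no estimator has worst-case risk below $cn^{-1/p}$, and $u^*$ has risk $O(n^{-1/p}\log^4n)$ [5, 11]. The block estimator of [8] attains $O(n^{-1/p})$ for $p\ge3$. There are also fast exact and high-accuracy solvers for (1.1) [6, 13, 14]. These results do not cover one-pass pooling, and we know of no published risk bound for GPAV with a sort computed without solving (1.1).

Call an order *blind* if it is chosen independently of the responses. Five of the eight sorts in [3] are blind. Our main result is

$$c\,n^{-1/(2p)}\ \le\ \inf_{\pi\ \text{blind}}R(\pi)\ \le\ C\,n^{-1/(2p)}\log^{5/2}n.\tag{1.3}$$

Thus one fixed order makes GPAV consistent for all $f\in\mathcal F$ at once, and every fixed order loses at least half of the minimax exponent.

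In Section 2, we prove a comparison theorem for GPAV on an arbitrary acyclic graph. In Section 3, we deduce the level-set hypothesis as an upper bound on the loss, obtain a response-dependent sort with risk $O(n^{-1/p}\log^3n)$, and show that (MinVal) is consistent for normal errors. Section 4 introduces the order that gives the upper bound in (1.3). Section 5 contains the lower bound and the inconsistency of the other seven sorts of [3]. Conclusions are given in Section 6.

## 2. GPAV Algorithm and Sealed Sets

In this section, the graph, the weights and the observations are arbitrary.

**Algorithm GPAV** [3, 4]. The treated nodes are partitioned into blocks. The *value* of a block, and of each of its nodes, is the weighted mean of $Y$ over the block. For each node $k$, in the given topological order, do the following.

1. Create the block $B=\{k\}$.
2. Call another block *adjacent* to $B$ if it contains an immediate predecessor of a node of $B$. While some adjacent block has a value at least that of $B$, let $B$ absorb an adjacent block with the largest value.

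The final values form the solution $u$. We use four properties (see [3, Section 2]).

- **(P1)** Blocks are connected in the underlying undirected graph and are never split.
- **(P2)** After each iteration, the values of the treated nodes are monotonic.
- **(P3)** The value of a treated node never increases from one iteration to the next.
- **(P4)** Within an iteration, blocks are absorbed in nonincreasing order of value.

Property (P1) is clear, and the others follow together by induction. By (P2) for the previous iteration, the blocks adjacent to an absorbed block have no larger values, which gives (P4). The value of $B$ never exceeds that of the block absorbed last. This gives (P3) and, with the stopping rule, (P2).

For a given run and a real $t$, we call a set $\Lambda\subset N$ **$t$-sealed** if every block of value greater than $t$ that is absorbed in the iteration of a node of $\Lambda$ is contained in $\Lambda$. A union of $t$-sealed sets is $t$-sealed. Every initial segment of the order, including $\emptyset$ and $N$, is $t$-sealed for all $t$.

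The next proof uses the classical decomposition of (1.1) into threshold problems (see [2, 12]).

**Theorem 2.1.** *Let $g\in\mathbb R^N$ be such that $\{i:g_i\le t\}$ is $t$-sealed for every $t$. Then $\varphi(u)\le\varphi(g)$. In particular, this holds for every $g$ that is nondecreasing along the order.*

*Proof.* Fix $t$ and put $\Lambda=\{i:g_i\le t\}$. During the run, let $u_i$ denote the current values, and let $S$ be the sum of $w_i(u_i-t)_+$ over the treated nodes outside $\Lambda$.

In the iteration of a node $k\in\Lambda$, every absorbed node outside $\Lambda$ has value at most $t$. By (P3), this remains so, and $S$ does not change.

In the iteration of a node $k\notin\Lambda$, the new term in $S$ is at least $w_k(u_k-t)$. The values of the absorbed nodes do not increase. Since pooling preserves weighted sums, their total weighted decrease is $w_k(u_k-Y_k)$. Hence the change in $S$ is at least $w_k(Y_k-t)$.

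At the end, $\{i:u_i>t\}$ is a union of blocks. Therefore

$$\sum_{i:\,u_i>t}w_i(Y_i-t)=\sum_{i\in N}w_i(u_i-t)_+\ \ge\ S\ \ge\sum_{i:\,g_i>t}w_i(Y_i-t).\tag{2.1}$$

If $t_0$ is below all components of a vector $v$, then

$$\varphi(v)=\sum_{i\in N}w_i(t_0-Y_i)^2-2\int_{t_0}^\infty\sum_{i:\,v_i>t}w_i(Y_i-t)\,dt.$$

Apply this to $u$ and $g$, and use (2.1). ∎

Taking $g=u^*$ recovers Theorem 3.1 of [3]. In Section 4, we use sealed sets that are far from being initial segments.

## 3. Orders That Follow the Level Sets

From now on, we work in the model (1.2). A *box* is a product of integer intervals in $N$. Let $\mathcal E$ be the event that

$$\Big|\sum_{x\in B}\varepsilon_x\Big|\le\lambda|B|^{1/2}\quad\text{for every box }B,\qquad\text{where }\lambda=C_0\log n.\tag{3.1}$$

There are at most $n^2$ boxes. By Bernstein's inequality, we can choose $C_0$ so that $\mathbb P(\mathcal E)\ge1-n^{-2}$. Since $u$ consists of block means, $\|u\|\le\|Y\|$, and hence $\mathbb E\,\ell(u)^2\le C$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $O(1/n)$ to the risk of any sort.

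**Lemma 3.1.** *On $\mathcal E$, every monotonic $v$ with $\max_x|v_x|\le1+\lambda$ satisfies*

$$|\varphi(v)-\varphi(f)-n\ell(v)|\le n\rho,\qquad\text{where }\rho=Cn^{-1/p}\log^3n.$$

*Proof.* The left-hand side equals $2|\sum_x\varepsilon_x(v_x-f_x)|$.

For $s=1,2,4,\dots$, partition $N$ into dyadic cubes of side $s$, truncated at the boundary. An upper set $U\ne N$ is the disjoint union of the maximal dyadic cubes that it contains. Such a cube of side $s$ has $s<m$, and it lies in a cube of side $2s$ that meets both $U$ and its complement. Each diagonal of cubes of side $2s$ in direction $\mathbf 1$ contains at most one cube meeting both. So there are at most $2^pp(m/s)^{p-1}$ maximal cubes of side $s$. Since $p\ge2$,

$$\Big|\sum_{x\in U}\varepsilon_x\Big|\le\sum_s2^pp\,(m/s)^{p-1}\lambda s^{p/2}\le C\lambda m^{p-1}\log m.$$

By (3.1), the final bound also holds for $U=N$. Now write $v$ as the constant $-1-\lambda$ plus the integral of the indicator of $\{v>t\}$ over $|t|\le1+\lambda$, and do the same for $f$. This gives the bound $C\lambda^2m^{p-1}\log m$. ∎

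On $\mathcal E$, the lemma applies to $u$ and $u^*$, whose components are means of observations. In particular, on $\mathcal E$,

$$g\in\mathcal F,\ \ \varphi(u)\le\varphi(g)\quad\Longrightarrow\quad\ell(u)\le\ell(g)+2\rho.\tag{3.2}$$

The lemma and the optimality of $u^*$ give $\varphi(f)-n\rho\le\varphi(u^*)\le\varphi(f)$. By Chebyshev's inequality, $|\varphi(f)/n-1|\le1/4$ with probability $1-O(1/n)$. Hence, with probability $1-O(1/n)$, every order satisfies

$$\tfrac12\big(\ell(u)-\rho\big)\le e(u)\le2\ell(u)+4\rho.\tag{3.3}$$

The following lemma is used to bound $\ell(g)$.

**Lemma 3.2.** *Let $\Delta\ge1$ and $g\in[0,1]^N$. Suppose that for each $\eta\in(0,1]$ there is a positive integer $d\le\Delta/\eta$ such that*

$$|g_x-f_x|\le f_{x+d\mathbf 1}-f_{x-d\mathbf 1}+\eta\quad\text{whenever }x\pm d\mathbf 1\in N.$$

*Then $\ell(g)\le C\Delta m^{-1}\log m$.*

*Proof.* At most $2dpm^{p-1}$ nodes fail the condition $x\pm d\mathbf 1\in N$. The lattice has at most $pm^{p-1}$ diagonals, and on each of them the differences $f_{x+d\mathbf 1}-f_{x-d\mathbf 1}$ sum to at most $2d$. So the fraction $P(\eta)$ of nodes with $|g_x-f_x|>2\eta$ is at most $\min\{1,4p\Delta/(m\eta^2)\}$. Substitute this in $\ell(g)=\int_0^{1/2}8\eta P(\eta)\,d\eta$. ∎

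Consider two sorts that use the responses. The first is from [3]. The second uses multiscale lower confidence bounds, an idea taken from confidence bands for monotonic curves [9]. It requires the constant $C_0$ in (3.1).

- Among the untreated nodes whose predecessors have all been treated, take one with the smallest $Y_x$. **(MinVal)**
- For each cube in $N$ whose side $s$ is a power of two, subtract $\lambda/s$ from the mean of $Y$ over the cube. Let $g_x$ be the maximum of zero and these numbers over the cubes with upper corner $z\preceq x$. Sort by $g_x$, breaking ties by the sum of the components of $x$. **(LowBound)**

With cumulative sums and running maxima, (LowBound) takes $O(n\log n)$ operations.

**Theorem 3.1.** *In the model (1.2), the following assertions hold.*

(i) *On $\mathcal E$, every topological order satisfies*

$$\ell(u)\le\min\{\ell(g):g\text{ is nondecreasing along the order}\}+Cn^{-1/p}\log^3n.$$

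(ii) $R(\mathrm{LowBound})\le Cn^{-1/p}\log^3n$.

(iii) *If the errors are normal, then $R(\mathrm{MinVal})\to0$ as $n\to\infty$.*

*Proof.* Truncating $g$ to $[0,1]$ keeps it nondecreasing along the order and does not increase its loss. So (i) follows from Theorem 2.1 and (3.2).

For (ii), on $\mathcal E$ the mean error over a cube of side $s$ is at most $\lambda/s$ in absolute value. Thus the vector defining (LowBound) satisfies $0\le g\le f$. It also satisfies $g_x\ge f_{x-s\mathbf 1}-2\lambda/s$ whenever $x-s\mathbf 1\in N$. Take for $d$ the power of two in $[2\lambda/\eta,4\lambda/\eta)$. Then Lemma 3.2 applies with $\Delta=4\lambda$, and (i) gives (ii).

For (iii), put $M_x=\max_{z\preceq x}Y_z$. Suppose that (MinVal) treats $x$ before $x'$, and let $z\preceq x$. When $z$ was chosen, some $z'\preceq x'$ was available, so $Y_z\le Y_{z'}\le M_{x'}$. Hence $M$ is nondecreasing along the order, and so is $g_x=(M_x-\max_{z\in N}\varepsilon_z)_+$.

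Fix $\delta\in(0,1/2)$ and put $d=\lceil\delta m\rceil$. If $x-d\mathbf 1\in N$, then

$$0\le f_x-g_x\le f_x-f_{x-d\mathbf 1}+\min\{1,Z_x\},\qquad Z_x=\max_{z\in N}\varepsilon_z-\max_{x-d\mathbf 1\preceq z\preceq x}\varepsilon_z.$$

The maximum of $r$ independent standard normal variables is $\sqrt{2\log r}+o(1)$ in probability [10]. So $Z_x\to0$ in probability, and its distribution depends on neither $x$ nor $f$. Summing along diagonals as in Lemma 3.2, we obtain $\mathbb E\,\ell(g)\le C\delta+o(1)$ uniformly in $f$. Since $\delta$ is arbitrary, (i) gives (iii). ∎

Assertion (i) is a quantitative form of the hypothesis in [3]. The minimum measures how far the initial segments are from the level sets of $f$. It vanishes when every set $\{f\le t\}$ is an initial segment.

## 4. Staircase Order

A blind order cannot follow the level sets of every $f$. We construct one for which every level set is nevertheless close to a sealed set.

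For a positive integer $a$, let $\nu(a)\in\{1,2,4,\dots\}$ be the largest power of two dividing $a$. Define

$$\gamma(a)=\frac{\nu(a)^2}{m},\qquad T(x)=x_p+\sum_{j=1}^{p-1}\ \sum_{a=1}^{x_j-1}\gamma(a).\tag{4.1}$$

- Sort the nodes in ascending order of $T(x)$, breaking ties arbitrarily. **(Staircase)**

This is a topological order, because $T$ increases along every edge. It uses no information about $f$ or the errors.

The treated set advances in direction $e_p$ behind a front with steps of many heights. Steps higher than $q$ are about $\sqrt{qm}$ apart, and cutting all steps down to height $q$ leaves a total height of order $\sqrt{qm}$. The proof uses this balance for many values of $q$ at once.

**Lemma 4.1.** *For each $\eta\in(0,1]$ there is a positive integer $d=d(\eta)\le C\eta^{-1}m^{1/2}\log^{3/2}n$ with the following property. Suppose that $\mathcal E$ holds and (Staircase) is used. If $z$ and $z+d\mathbf 1$ belong to $N$, then there is a lower set $\Omega=\Omega(z,\eta)$ such that*

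$$z\in\Omega\subset\{x:x\preceq z+d\mathbf 1\}$$

*and $\Omega$ is $t$-sealed for all $t\ge f_{z+d\mathbf 1}+\eta$.*

*Proof.* Put

$$v=\lceil\lambda^2/\eta^2\rceil,\qquad q=v\lceil\log_2n\rceil,\qquad d=2ps,$$

where $s$ is the least power of two with $s^2>qm$. Since $s\le2\sqrt{qm}$, the bound on $d$ holds. The assumption $z+d\mathbf 1\in N$ gives $s<m$, and hence $q<s$.

Divide the lattice into *cells* according to $\operatorname{cell}(x)=(\lceil x_1/s\rceil,\dots,\lceil x_{p-1}/s\rceil)$. Let $T'$ be given by (4.1) with $\gamma$ replaced by $\min\{\gamma,q\}$. We have $\gamma(a)>q$ exactly when $s$ divides $a$. Consequently:

- $T-T'$ is constant on each cell;
- along an edge between different cells, $T$ increases by more than $q$ and $T'$ by exactly $q$.

Moreover,

$$\sum_{a=1}^{m-1}\min\{\gamma(a),q\}\le\sum_{r=1,2,4,\dots,s/2}\frac mr\cdot\frac{r^2}m+\frac ms\,q<2s,$$

so $x_p\le T'(x)\le x_p+2(p-1)s$. Define the lower set

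$$\Omega=\{x\in N:\ \operatorname{cell}(x)\preceq\operatorname{cell}(z),\ \ T'(x)\le T'(z)\},$$

which contains $z$, and fix $t\ge f_{z+d\mathbf 1}+\eta$. The formulas for $T$, $T'$ and the cell also make sense when $x_p>m$. Allowing such points, the bounds above give

$$\operatorname{cell}(x)\preceq\operatorname{cell}(z),\ \ T'(x)\le T'(z)+q\quad\Longrightarrow\quad x\preceq z+d\mathbf 1,\ \ x\in N,\ \ f_x\le t-\eta.\tag{4.2}$$

By *time $\tau$* we mean the moment when exactly the nodes with $T\le\tau$ have been treated. We claim that

$$\text{every }x\in\Omega\text{ has value at most }t\text{ at time }T(x)+q.\tag{4.3}$$

Suppose not, and choose a counterexample $x$ with the least $T(x)$. For $T(x)\le\tau\le T(x)+q$, let $U(\tau)$ be the set of nodes that can be reached from $x$ at time $\tau$ by steps of two kinds: to a treated immediate successor, or to a lattice neighbour in the same block. By (P1), $U(\tau)$ is connected, is a union of the blocks present at time $\tau$, and grows with $\tau$. By (P2) and (P3), these blocks have values greater than $t$.

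Put $U=U(T(x)+q)$. By (P3) and the choice of $x$,

$$\text{no node }y\in U\cap\Omega\text{ has }T(y)<T(x).\tag{4.4}$$

We first show that every $y\in U$ lies in the cell of $x$ and satisfies $T(y)\ge T(x)$. Otherwise some $y\in U$ with these two properties has a neighbour $y'\in U$ that lacks one of them. There are three cases.

- If $y'$ is in the same cell, then $T(y')<T(x)$. Hence $T'(y')<T'(x)$ and $y'\in\Omega$, contrary to (4.4).
- If $y'$ is a successor in another cell, then $T(y')>T(x)+q$, so $y'$ has not been treated.
- If $y'$ is a predecessor in another cell, then $T(y')<T(y)-q\le T(x)$ and $T'(y')=T'(y)-q\le T'(x)$. Again $y'\in\Omega$, contrary to (4.4).

So $U$ lies in the cell of $x$, and (4.2) gives $f\le t-\eta$ on $U$.

We next show that $U(\tau)$ doubles in every $v$ units of time. Suppose that it meets $b$ lines in direction $e_p$. It meets each of them in an interval, because it is closed under taking treated successors. Its blocks have values greater than $t$, so (3.1) and the Cauchy–Schwarz inequality give

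$$0<\sum_{y\in U(\tau)}(Y_y-t)\le-\eta|U(\tau)|+\lambda\sqrt{b\,|U(\tau)|}.$$

Thus $|U(\tau)|<bv$. Let $\tau+v\le T(x)+q$. The $v$ points directly above each of the $b$ intervals belong to $N$ by (4.2), and they are treated by time $\tau+v$. Hence

$$|U(\tau+v)|\ge|U(\tau)|+bv>2|U(\tau)|.$$

After $\lceil\log_2n\rceil$ such steps we obtain $|U|>n$. This contradiction proves (4.3).

It remains to show that $\Omega$ is $t$-sealed. Let $k\in\Omega$, and let $A$ consist of $k$ and the blocks of value greater than $t$ absorbed in its iteration. By (P4), these blocks are absorbed first, so $A$ is connected. Since $T\le T(k)$ on $A$, the part of $A$ in the cell of $k$ lies in $\Omega$.

Suppose that $A$ leaves this cell. Then it contains an edge $(y,y')$ between different cells with an end in $\Omega$. As $\Omega$ is a lower set, $y\in\Omega$. Also $T(y)+q<T(y')\le T(k)$. By (4.3) and (P3), $y$ had value at most $t$ before the iteration of $k$, contrary to $y\in A$. Therefore $A\subset\Omega$. ∎

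**Theorem 4.1.** *In the model (1.2), for every fixed $p\ge2$,*

$$R(\mathrm{Staircase})\le Cn^{-1/(2p)}\log^{5/2}n.$$

*Proof.* Assume $\mathcal E$. Consider the pairs $(z,\eta)$ with $\eta\in\{1,\frac12,\frac14,\dots\}$ and $z,\,z+d(\eta)\mathbf 1\in N$. There are finitely many, since the $d(\eta)$ constructed above tends to infinity as $\eta\to0$. Give each pair the level $f_{z+d(\eta)\mathbf 1}+\eta$. Let $g_x$ be the minimum of $1$ and the levels of all pairs with $x\in\Omega(z,\eta)$.

For $t<1$, the set $\{g\le t\}$ is the union of the sets $\Omega(z,\eta)$ of level at most $t$. For $t\ge1$, it is $N$. By Lemma 4.1, it is always a $t$-sealed lower set. Hence $g\in\mathcal F$, and Theorem 2.1 gives $\varphi(u)\le\varphi(g)$.

Since $\Omega(z,\eta)$ lies below $z+d(\eta)\mathbf 1$, we have $g\ge f$. Taking $z=x$ gives $g_x\le f_{x+d(\eta)\mathbf 1}+\eta$ whenever $x+d(\eta)\mathbf 1\in N$. Rounding an arbitrary $\eta$ down to a power of two, we can apply Lemma 3.2 with $\Delta=Cm^{1/2}\log^{3/2}n$. Thus $\ell(g)\le Cm^{-1/2}\log^{5/2}n$, and (3.2) completes the proof. ∎

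## 5. Lower Bounds

An isolated large error is pooled with the first of its successors to be treated, and this equality is never undone. We show that such forced equalities accumulate under every blind order.

Fix a positive integer $q$; we need only $q=1$ and $q=4$. Put $Q(a)=a+\{0,\dots,q-1\}^{p-1}\times\{0\}$. We call $a$ a **$q$-peak** if $Q(a)\subset N$ and:

(a) the errors strictly increase along every edge inside $Q(a)$;

(b) every connected set that is disjoint from $Q(a)$ and joined to it by an edge has mean error less than $\varepsilon_a-1$.

This definition involves neither $f$ nor the order.

**Lemma 5.1.** *Let $f\in\mathcal F$ and let $a$ be a $q$-peak. Suppose that the first node $b\succeq a$ outside $Q(a)$ to be treated is an immediate successor of $a$. Then $u_a=u_b$.*

*Proof.* By (a), $Y$ strictly increases along the edges of $Q(a)$. Since $0\le f\le1$, the mean of $Y$ over any set in (b) is less than $Y_a$, and hence less than every $Y_x$ with $x\in Q(a)$.

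Consider the first absorption that involves a node of $Q(a)$. It joins a singleton $\{x\}\subset Q(a)$ to another such singleton or to a block disjoint from $Q(a)$. An absorption requires an edge whose tail has a value at least that of its head. By the preceding paragraph, this edge leads from $x$ to a node $x'\notin Q(a)$. As $x'\succeq a$, the absorption cannot occur before the iteration of $b$.

It does occur in that iteration. Otherwise the block of $b$ would end the iteration with a smaller value than $\{a\}$, contrary to (P2). Therefore $x'=b$. The only immediate predecessor of $b$ in $Q(a)$ is $a$, so $a$ and $b$ are pooled. ∎

Peaks are not independent. The next lemma handles their dependence by counting connected sets, as in the theory of greedy lattice animals [7].

**Lemma 5.2.** *For each $q$ there is $c>0$ with the following property. Take any $r$ nodes $a$ with $Q(a)\subset N$ whose $j$-th components are distinct for some $j$. The probability that none of them is a $q$-peak is at most $e^{-cr}$.*

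*Proof.* Put $J=q^{p-1}$. Choose $\mu>0$ so that

$$\beta=2e^{-\theta\mu}\,\mathbb Ee^{\theta|\varepsilon|}\le\frac1{2048p^2}.$$

Put $H=\mu(1+J)+2$, and choose an integer $\Gamma\ge\max\{4q,\,2(H+1)J\}$. Keep $r'\ge r/\Gamma$ of the nodes, with $j$-th components at least $\Gamma$ apart. Their boxes $Q(a)$ are disjoint.

*Mark* a kept node and its box if the errors in the box lie in $(H,H+1)$ and satisfy (a). The marks are independent and have a common probability $\zeta$. We have $\zeta>0$ because the density is positive, and $\zeta\le1/2$ because $H\ge2$. Condition on the marks, and let $k$ be their number.

Put $\xi_x=0$ on the marked boxes and $\xi_x=|\varepsilon_x|$ elsewhere. Call a set $B$ *heavy* if $\sum_{x\in B}\xi_x\ge\mu|B|$. The conditioning multiplies the error density on each unmarked box by at most $2$, and $B$ meets at most $|B|$ boxes. By the exponential Markov inequality, a fixed set $B$ is heavy with conditional probability at most $\beta^{|B|}$.

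Suppose that a marked node $a$ is not a peak. Then some set $A$ as in (b) has error sum at least $(H-1)|A|$. If $A$ meets $k'\ge1$ other boxes, then counting the $j$-th components taken on the connected set $A\cup Q(a)$ gives $|A|\ge k'\Gamma-2q\ge k'\Gamma/2$. So the marked boxes contribute at most $2(H+1)J|A|/\Gamma\le|A|$ to the error sum. Hence

$$\sum_{x\in A}\xi_x\ge(H-2)|A|\ge\mu\,|A\cup Q(a)|.$$

Thus $a$ lies in a heavy connected set $B_a$.

Suppose that this happens for all $k$ marked nodes. Select disjoint sets $B_a$ greedily in decreasing order of size, and let $S$ be their total size. Every marked node is at distance less than $2|B_a|$ from some selected $a$. The $j$-th components are distinct, so $k\le4S$. The union of the selected sets is heavy.

At most $(4p^2)^s$ connected sets of size $s$ contain a given node, since each is traced by a walk around a spanning tree. For $S\ge k/4$ we have $\beta^S\le4^{-k}(256\beta)^S$. Summing over the possible selections, the conditional probability that no marked node is a peak is at most

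$$4^{-k}\Big(\sum_{s\ge0}(1024p^2\beta)^s\Big)^k\le2^{-k}.$$

Finally, $\mathbb E\,2^{-k}=(1-\zeta/2)^{r'}\le e^{-\zeta r/(2\Gamma)}$. ∎

Call a node *central* if all its components lie in $[m/4,3m/4]$.

**Theorem 5.1.** *In the model (1.2), for every fixed $p\ge2$, every blind order $\pi$, deterministic or randomized, satisfies*

$$R(\pi)\ge cn^{-1/(2p)}.$$

*Proof.* For a central node $a$, let $a^+$ be the first of its successors to be treated. It has the form $a+e_i$, and we call $i$ the *colour* of $a$. The colours are independent of the errors. By Lemma 5.1,

$$u_a=u_{a^+}\quad\text{for every central 1-peak }a\text{ and every }f\in\mathcal F.\tag{5.1}$$

Let $\kappa>0$ be a small constant, fixed below, and put

$$D=\lfloor\kappa\sqrt m\rfloor,\qquad K=\lfloor m/(5D)\rfloor,\qquad t_k=\lceil m/4\rceil+2Dk\quad(0\le k\le K).$$

For large $m$, we have $t_K\le3m/4$ and $D/K\le6\kappa^2$. It suffices to derive a contradiction from

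$$R(\pi)\le\frac{4^{-p}D}{8pm}.\tag{5.2}$$

For $1\le i\le p$ and $0\le k<K$, run GPAV with $f$ equal to the indicator of $\{x_i\ge t_k+D\}$. Use the same errors and the same order in all these runs. Let $L^{ik}$ be the lower set on which the solution is at most $1/2$. Call $(i,k)$ *good* if $L^{ik}$ contains all central nodes with $x_i\le t_k$ and no central node with $x_i\ge t_{k+1}$.

Suppose that a central node $x$ with $x_i\le t_k$ is outside $L^{ik}$. Then the solution differs from $f$ by at least $1/2$ at every $y\succeq x$ with $t_k\le y_i<t_k+D$. There are at least $D(m/4)^{p-1}$ such nodes. The other kind of failure is symmetric. So a pair that is not good has loss at least $4^{-p}D/m$, and by (5.2) this has probability at most $1/(8p)$. By Markov's inequality, with probability at least $3/4$, there are at least $K/2$ good pairs for each $i$. Assume this event.

For $k\in\{0,\dots,K-1\}^p$, consider the cube

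$$C_k=\{x:\ t_{k_j}\le x_j<t_{k_j+1},\ \ j=1,\dots,p\}.$$

For at least $(K/2)^p$ cubes, all $p$ pairs $(i,k_i)$ are good. The lowest corner of such a cube lies in $\bigcap_iL^{ik_i}$, and every edge leaving the cube ends outside this intersection. Start at the corner and repeat the step $a\to a^+$. We reach a node $a\in C_k$ such that, for some $i$,

$$a\in L^{ik_i},\qquad a^+\notin L^{ik_i}.$$

We then say that this cube *leaks* in direction $i$.

An *$i$-chain* is a maximal sequence of cubes whose indices advance by $\mathbf 1-e_i$. For each $i$, the cubes are partitioned into at most $pK^{p-1}$ such chains. Put $\delta=2^{-p-1}p^{-2}$. Then, for some $i$, some $i$-chain $C^1,\dots,C^s$ contains at least $2\delta K$ cubes that leak in direction $i$. Here $s\le K$. All these cubes have the same index $k_i$, and $(i,k_i)$ is good. Write $L=L^{ik_i}$.

Let $h_l$ be the largest $i$-th component of a node of $L$ on the line in direction $e_i$ through the lowest corner of $C^l$. Since $L$ is a lower set and $(i,k_i)$ is good,

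$$t_{k_i}+2D>h_1\ge h_2\ge\dots\ge h_s\ge t_{k_i}.\tag{5.3}$$

Call the section $S_l=\{x\in C^l:x_i=h_l\}$ *flat* if $l<s$ and $h_l=h_{l+1}$. All but at most $2D$ sections are flat.

If $S_l$ is flat, then $L$ coincides with $\{x_i\le h_l\}$ on every line in direction $e_i$ that lies between the lowest corners of $C^l$ and $C^{l+1}$. These lines contain $C^l$ and all immediate successors of its nodes. This has two consequences.

- If $C^l$ leaks in direction $i$, then $S_l$ contains a node of colour $i$.
- By (5.1), no node of colour $i$ in $S_l$ is a 1-peak.

Take $\kappa$ so small that $2D\le\delta K$. We have shown that, with probability at least $3/4$, there are a direction $i$, an $i$-chain and an integer sequence (5.3) such that at least $\delta K$ flat sections contain a node of colour $i$, and none of these nodes is a 1-peak.

Now condition on the order, and fix the direction, the chain and the sequence. Choose one node of colour $i$ from each flat section that has one. This choice does not depend on the errors, and the chosen nodes differ in every component $j\ne i$. By Lemma 5.2 and the union bound, the event just described has probability at most

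$$p^2K^{p-1}\binom{K+2D}{2D}e^{-c\delta K}.$$

Since $D/K\le6\kappa^2$, the binomial coefficient is at most $e^{c\delta K/2}$ for small $\kappa$. The bound then tends to zero as $m\to\infty$, uniformly in the order. This is the required contradiction. ∎

We turn to the remaining sorts of [3]. On the lattice, they take the following form.

- (1stComp) is the lexicographic order.
- (SumComp), (SumOrd), (Hasse1) and (Hasse2) ascend in $\sum_jx_j$. The last two use $Y$ to break ties.
- (NumPred) ascends in $\prod_jx_j$.
- (NumSucc) descends in $\prod_j(m+1-x_j)$.

**Theorem 5.2.** *In the model (1.2), there is $\kappa>0$, depending only on $p$ and the error distribution, with the following property. Let*

$$f_x=\frac1m\sum_{j=1}^p\alpha_jx_j,\qquad\alpha_j\ge0,\quad\sum_j\alpha_j\le1,\quad\alpha_1<\kappa\alpha_p.$$

*Then there is $\delta>0$ such that, for each of these seven sorts and any rule for breaking ties,*

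$$\mathbb P\big(\ell(u)\ge\delta\ \text{ and }\ e(u)\ge\delta\big)\to1\quad\text{as }n\to\infty.$$

*Proof.* For central $a$ and $j<p$, each of these sorts treats $a+e_p$ before $a+4e_j$. This is clear for the first five. For the last two, it follows from $4/a_j>1/a_p$ and $4/(m+1-a_j)>1/(m+1-a_p)$, respectively. With $q=4$, every node above $a$ and outside $Q(a)$ is at or above $a+e_p$ or some $a+4e_j$. So Lemma 5.1 gives $u_a=u_{a+e_p}$ at every central 4-peak.

Put $M=\lfloor m/8\rfloor$ and $D=\lfloor\kappa M\rfloor$. Let $X$ be the set of nodes with all components in $[3m/8,5m/8]$. For $x\in X$, define a walk by $a^1=x-e_p$ and

$$a^{l+1}=\begin{cases}a^l+e_1-e_p,&\text{if }a^l\text{ is a 4-peak},\\ a^l+e_1,&\text{otherwise},\end{cases}\qquad l=1,\dots,M.$$

The nodes $a^1,\dots,a^M$ are central. By induction, the solution at $a^l+e_p$ is at least $u_x$ for all $l\le M+1$. If the walk descends at least $D$ times, it follows that

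$$u_{x'}\ge u_x,\qquad\text{where }x'=x+Me_1-De_p.\tag{5.4}$$

The walk is determined by the steps at which it descends, and its nodes have distinct first components. By Lemma 5.2, the probability of fewer than $D$ descents is at most

$$\sum_{s<D}\binom Ms e^{-c(M-D)}\le e^{-cM/2},$$

provided that $\kappa$ is small. Hence (5.4) holds for all $x\in X$ with probability tending to one.

On the other hand, $f_x-f_{x'}\to(\kappa\alpha_p-\alpha_1)/8>0$. So $|u-f|$ is bounded away from zero at one node of each pair $x,x'$. Every node belongs to at most two such pairs, and $|X|\ge cn$. This bounds $\ell(u)$ from below, and (3.3) does the same for $e(u)$. ∎

This section has not used the rule that the adjacent block with the largest value is absorbed first. Theorems 5.1 and 5.2 therefore hold for every method that treats the nodes in the given order, pools only adjacent violators, restores monotonicity after each node, and never splits a block.

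## 6. Conclusions

In the lattice model (1.2), the preordering decides both whether GPAV converges and how fast. Seven of the sorts in [3], including (SumComp), have a relative error bounded away from zero for some linear response functions. The best blind order has risk $n^{-1/(2p)}$ up to a logarithmic factor, and (Staircase) attains this rate. Looking at the responses doubles the exponent: (LowBound) has risk $n^{-1/p}$ up to logarithms. Following the level sets is sufficient for accuracy, as suggested in [3], and (Staircase) shows that it is not necessary for consistency.

These results are asymptotic, and we have not optimized the constants. In particular, Theorem 5.2 does not identify the sample size at which inconsistency becomes visible. The experiments in [3] used randomly scattered points, to which only Theorem 2.1 applies directly. The best blind rate for such designs remains open, as do the logarithmic gap in (1.3) and the consistency of (MinVal) for double-exponential errors.

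## References

[1] M. Ayer, H.D. Brunk, G.M. Ewing, W.T. Reid, E. Silverman, An empirical distribution function for sampling with incomplete information, *Ann. Math. Statist.*, **26** (1955), 641–647.

[2] R.E. Barlow, D.J. Bartholomew, J.M. Bremner, H.D. Brunk, Statistical Inference under Order Restrictions, Wiley, New York, 1972.

[3] O. Burdakov, A. Grimvall, O. Sysoev, Data preordering in generalized PAV algorithm for monotonic regression, *J. Comput. Math.*, **24** (2006), 771–790.

[4] O. Burdakov, O. Sysoev, A. Grimvall, M. Hussian, An $O(n^2)$ algorithm for isotonic regression, Large-Scale Nonlinear Optimization, Ed. G. Di Pillo, M. Roma, Springer, 2006, 25–33.

[5] S. Chatterjee, A. Guntuboyina, B. Sen, On matrix estimation under monotonicity constraints, *Bernoulli*, **24** (2018), 1072–1100.

[6] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, Proc. 63rd IEEE Symposium on Foundations of Computer Science, 2022, 612–623.

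[7] J.T. Cox, A. Gandolfi, P.S. Griffin, H. Kesten, Greedy lattice animals I: upper bounds, *Ann. Appl. Probab.*, **3** (1993), 1151–1169.

[8] H. Deng, C.-H. Zhang, Isotonic regression in multi-dimensional spaces and graphs, *Ann. Statist.*, **48** (2020), 3672–3698.

[9] L. Dümbgen, Optimal confidence bands for shape-restricted curves, *Bernoulli*, **9** (2003), 423–449.

[10] B. Gnedenko, Sur la distribution limite du terme maximum d'une série aléatoire, *Ann. of Math.*, **44** (1943), 423–453.

[11] Q. Han, T. Wang, S. Chatterjee, R.J. Samworth, Isotonic regression in general dimensions, *Ann. Statist.*, **47** (2019), 2440–2471.

[12] A.I. Jordan, A. Mühlemann, J.F. Ziegel, Optimal solutions to the isotonic regression problem, arXiv:1904.04761, 2019.

[13] R. Kyng, A. Rao, S. Sachdeva, Fast, provable algorithms for isotonic regression in all $\ell_p$-norms, *Advances in Neural Information Processing Systems*, **28** (2015).

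[14] Q.F. Stout, Isotonic regression for multiple independent variables, *Algorithmica*, **71** (2015), 450–470.
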